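# Limits of Whole-Portfolio Contracting under Sequential Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Rezaei's (2021) model of a private equity fund, correlation between projects makes a pooled contract cheaper for the investor. Does this survive if the general partner sees the result of each search before paying for the next? I study funds of $n$ projects whose qualities are independent given an unknown common hit rate, and I allow all limited-liability contracts on final returns. For any fixed distribution of the hit rate, I find the investor's exact profit per project as $n\to\infty$. When search is always efficient, positive correlation costs him an amount proportional to $n$, whereas his loss is bounded under the original timing. For every fixed distribution, the best contract earns in the limit at most $1+\pi^2/6$ times what the best flat carry earns, and this constant is sharp. For Beta hit rates with correlation $\rho=n^{-\gamma}$, $0<\gamma<1$, I determine the smallest possible loss, including its leading constant. Its order is $n\sqrt{\rho\ln n}$ for $\gamma\le2/3$, where a flat carry attains it. Its order is $(n\rho)^2\ln n$ for $\gamma>2/3$, where a fund-level hurdle cuts the loss of every flat carry by a power of $n$.

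## 1 Introduction

A limited partnership agreement must persuade the general partner (GP) to look for good projects and to pass on bad ones. The limited partner (LP) can reward each deal separately, or he can pay on the portfolio as a whole. Rezaei (2021) compares the two methods in a fund with two projects. His central result is that the optimal whole-portfolio contract becomes cheaper as the projects become more correlated, so that pooling wins once correlation is high enough.

In that model the GP chooses all her effort before she learns anything. Suppose instead that she examines opportunities one after another. If projects are correlated, her first findings tell her how productive further search will be. After good news she can search less and still deliver an ordinary portfolio. After bad news she can give up, protected by limited liability. I ask how much of the benefit of pooling any contract can preserve against such a GP.

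I keep Rezaei's projects and payoffs, and assume that each of $n$ searches succeeds independently given an unknown common hit rate. Under his timing, the LP can hold the rent on the entire fund down to the rent on one project, whatever the correlation. With sequential search I obtain three results. Each pairs a bound on all limited-liability contracts written on final returns with a matching construction.

First, for any fixed distribution of the hit rate, I compute the LP's optimal profit per project in a large fund. If search is efficient at every possible hit rate, then any positive correlation makes his loss grow linearly in $n$. A carry that is concave in the fund's gains approaches the optimum. Under a regularity condition, the limiting schedule is linear up to a threshold and logarithmic beyond it.

Second, I compare the optimum with a flat carry, that is, a constant bonus per successful deal with a clawback for losses. In the same limit, the best contract earns at most $1+\pi^2/6\approx2.645$ times as much as the best flat carry. An explicit family of examples shows that no smaller constant works.

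Third, I ask how little correlation is needed to do damage. For Beta hit rates with correlation $\rho=n^{-\gamma}$, $0<\gamma<1$, I find the minimal loss up to a factor $1+o(1)$. There is a transition at $\rho=n^{-2/3}$. At or above it, no contract improves on the leading term of the loss under a flat carry. Below it, a hurdle for the whole fund reduces the loss by a power of $n$. Within this family, a hurdle is therefore valuable when correlation is *low*.

The gain from pooling under limited liability goes back to Diamond (1984) and Laux (2001). Axelson et al. (2009) apply it to buyout funds, and Bond and Gomes (2009) study it with bounded payments. Saig et al. (2026) show that pooling can reduce expected pay by a factor linear in the number of independent tasks, and by an unbounded factor for dependent tasks. Their agent picks her tasks at once, and they list adaptive execution as an open direction. This paper takes up that direction for Rezaei's technology.

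That adaptive effort favors simple contracts is an idea of Holmström and Milgrom (1987). That private learning creates rents is known from Bergemann and Hege (1998), He et al. (2017), and Bhaskar and Mailath (2019), where the principal observes performance as it occurs. Ezra et al. (2024) study a sequential searcher who delivers a single outcome, and find that linear contracts can lose a factor linear in the number of actions. Dütting et al. (2019) and Alon et al. (2023) give guarantees for linear contracts in static problems. To my knowledge, the large-fund value, the sharp ratio and the transition obtained here are new.

Several tools are borrowed. The formula for the value is of the demand-profile type of Wilson (1993). The worst case is an equal-revenue distribution, as in Hart and Nisan (2017). Giving the agent a small extra share of profit to control her near-indifferences is a standard device (see Madarász and Prat, 2017). The last lower bound uses a change of measure in the manner of Lai and Robbins (1985).

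Section 2 sets up the model. Section 3 treats large funds with fixed correlation, and Section 4 treats weak correlation. Section 5 considers GPs without a reputation. Section 6 concludes, and proofs are in the Appendix.

## 2 Model

An LP (he) commits capital $nI$ to a GP (she). Both are risk neutral, and the GP has no wealth and an outside option of zero. The fund has $n$ slots of size $I$. A slot can be placed in a safe asset that returns $I$, or in a project. A good project returns $R>I$, and I write $g=R-I$.

Every slot has a bad project available at no search cost, whether or not a good one has been found for it. The bad project of slot $i$ returns $R$ with probability $p_i$ and $0$ otherwise, independently of everything else. I take $p_i\le p_1=p$ for all $i$.

The GP may search each slot once, at cost $c>0$. A search finds a good project with probability $\Lambda$, and results are independent given $\Lambda$. Nobody observes the *hit rate* $\Lambda$. It has a known distribution $F$ on $[0,1]$ with mean $\lambda<1$. The parameters $R,I,c,p,\lambda$ do not vary with $n$.

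**Assumption 1.** $pR<I$.

**Assumption 2.** $\lambda g>c$.

The contract is signed at date 0. The GP then searches privately. She sees each result immediately and decides whether and where to search next. At date 1 she makes all investments, and at date 2 returns are realized.

A contract is any function $s$ of the vector of returns in $\{0,I,R\}^n$ that pays the GP between zero and the total return. This class includes Rezaei's deal-by-deal, whole-portfolio and conditional contracts. The GP maximizes expected pay less search costs and breaks ties in the LP's favor.

Let $X$ be the total return less $nI$. A contract is *whole-portfolio* if it depends on $X$ alone. Let $\Pi_n$ be the supremum of the LP's profit $E[X-s]$ over all contracts.

### 2.1 Deal-by-deal contracts and flat carry

A *flat carry* pays $s=\beta X^+$ for some $\beta\in[0,1]$. The GP receives $\beta g$ for each success and gives back $\beta I$ for each loss, up to the amount she has received. Let $\Pi_n^{\rm flat}$ be the supremum of the LP's profit over flat carries.

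When $p=0$, bad projects are never chosen, and neither a clawback nor a fee is of any use. In that case $\Pi_n^{\rm flat}$ is also the best profit from deal-by-deal contracts with the same terms on every deal.

## 3 Optimal Portfolio Contracting

### 3.1 Correlation and the timing of effort

The correlation between the results of two searches is
$$\rho=\frac{\operatorname{Var}\Lambda}{\lambda(1-\lambda)}.$$
Rezaei's correlation parameter corresponds to $\lambda+(1-\lambda)\rho$. He shows that the rent on a single project is
$$z=\frac{pc}{\lambda(1-p)}.$$
The usual pooling argument gives the following benchmark.

**Proposition 1 (Pooling without learning).** *Suppose that the GP must choose all her searches in advance, or that $\rho=0$. Then for every $n$ the LP can earn $n(\lambda g-c)-z$.*

So neither correlation nor sequential search is costly on its own. Their joint effect is already visible with two projects. Let the LP pay $s_0,s_1,s_2$ for zero, one or two successes, and nothing after a loss. As in Rezaei, let him require two searches and no bad investment. The second search must now be worthwhile after either result of the first, so
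$$s_1-s_0\ge\frac{c}{\lambda(1-\rho)},\qquad s_2-s_1\ge\frac{c}{\lambda+(1-\lambda)\rho},\qquad s_0\ge ps_1 .$$
The cheapest such contract makes all three constraints bind. It meets the other constraints as long as $\lambda(1-\rho)g\ge c$, and it leaves a rent of $(z+c\rho)/(1-\rho)$. This rent increases with $\rho$, while the rent in Rezaei's Proposition 3 decreases.

The LP could respond by tolerating less search or some bad investment. The results below allow for all such responses.

### 3.2 Whole-portfolio contract

For $q\in[c/g,1]$ and $y\in[0,1]$, define
$$\psi(q)=\Big(g-\frac cq\Big)P(\Lambda\ge q),\qquad \varphi(y)=\max_{\max\{y,\,c/g\}\le q\le1}\psi(q),\qquad V(F)=\int_0^1\varphi(y)\,dy .$$
The maximum exists because $\psi$ is upper semicontinuous. Let $\hat q(y)$ be the least maximizer. It is nondecreasing in $y$.

**Proposition 2 (Optimal contract in a large fund).** *Fix $F$. Then $\Pi_n/n\to V(F)$. For every $\varepsilon\in(0,1)$, the whole-portfolio contract*
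$$s(X)=\varepsilon X^++(1-\varepsilon)\,n\int_0^{X^+/(ng)}\frac{c}{\hat q(y)}\,dy \tag{1}$$
*earns at least $(1-\varepsilon)V(F)-o(1)$ per project. If $\Lambda>c/g$ almost surely and $\rho>0$, then $V(F)<\lambda g-c$.*

In a large fund the GP learns $\Lambda$ at negligible cost. She is then a supplier of good projects with unit cost $c/\Lambda$ and capacity $n\Lambda$. If the LP offers $c/q$ for the good project numbered $ny$, where $q\ge y$, he obtains it when $\Lambda\ge q$. His best margin on that project is $\varphi(y)$. The proposition says that nothing improves on these prices, even conditioning on which slots succeeded.

Suppose $\psi$ is nonincreasing to the right of its least maximizer $q^*$. Then $\hat q(y)=\max\{y,q^*\}$. With $X^*=ngq^*$, contract (1) tends as $\varepsilon\to0$ to
$$s(X)=\begin{cases} nc\,X^+/X^*, & X\le X^*,\\ nc\,\big(1+\ln (X/X^*)\big), & X>X^*.\end{cases}$$
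Marginal carry falls because only a GP who finds projects cheaply can produce large profits. By contrast, Rezaei's optimal payments grow geometrically in the number of successes.

For uniform $F$ one gets $q^*=\sqrt{c/g}$ and $V=\frac12\big(g-c-c\ln(g/c)\big)$. This is below $\lambda g-c$ exactly when $g/c>e$. Thus, when some hit rates make search wasteful, the option to stop can outweigh the rent.

### 3.3 Comparison with flat carry

Define
$$D(F)=\max_{c/g\le q\le1}\Big(g-\frac cq\Big)E[\Lambda\mathbf 1\{\Lambda\ge q\}],$$
which is positive by Assumption 2.

**Proposition 3 (Largest possible gain over flat carry).** *Fix $F$. Then $\Pi_n^{\rm flat}/n\to D(F)$, and*
$$\lim_{n\to\infty}\frac{\Pi_n}{\Pi_n^{\rm flat}}=\frac{V(F)}{D(F)}\le1+\frac{\pi^2}{6}.$$
*The constant cannot be reduced. For $m\ge3$ and $c=g/m$, there are distributions $F_m$ on $\{1,\frac12,\dots,\frac1{m-1}\}$ with $V(F_m)/D(F_m)\to1+\pi^2/6$.*

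A flat carry that attracts a GP with a low hit rate overpays one with a high hit rate. A concave schedule corrects this only for the projects that the first GP could not have supplied. On all other projects, the second GP can imitate the first. This imitation keeps the ratio bounded however dispersed $F$ is.

## 4 Weakly Correlated Projects

Now let $\Lambda$ have the distribution $\mathrm{Beta}(\lambda M,(1-\lambda)M)$, so that $\rho=1/(M+1)$. The *loss* of a contract is $n(\lambda g-c)$ less the LP's profit. A *hurdle contract* pays $\beta(X-H)^+$, with $\beta\in[0,1]$ and $H>0$.

**Proposition 4 (Minimal loss under weak correlation).** *Fix $\gamma\in(0,1)$, and let the hit rate be Beta distributed with $\rho=n^{-\gamma}$. Write $\ell_n=n(\lambda g-c)-\Pi_n$. As $n\to\infty$:*

*(a) If $\gamma\le2/3$, then*
$$\ell_n\sim c\,n\sqrt{\frac{1-\lambda}{\lambda}\,\rho\ln\frac1\rho},$$
*and a flat carry has loss $(1+o(1))\ell_n$.*

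*(b) If $\gamma>2/3$, then*
$$\ell_n\sim c\,\frac{1-\lambda}{2\lambda}\,(n\rho)^2\ln\frac1{n\rho^2},$$
*and a hurdle contract has loss $(1+o(1))\ell_n$. Every flat carry loses at least a positive constant times $n\sqrt\rho$, which is $n^{3\gamma/2-1-o(1)}\ell_n$.*

The lower bound rests on an exact imitation. After a successful search, the GP can skip later searches at a random rate chosen so that her record has the same distribution as if that search had failed. Early on, this saves her about $cn\rho/\lambda$. Under any contract that induces nearly full search, good and bad news must therefore separate her continuation values by at least this much.

Her continuation value also drifts up by $c$ with each search, as costs become sunk, and it can never be negative. Over $m$ early searches the fluctuations are of order $n\rho\sqrt m$ and the drift is of order $m$. Her initial rent must cover the difference, which is largest for $m$ of order $(n\rho)^2$. However, learning is mostly complete after $1/\rho$ searches. The two horizons coincide at $\rho=n^{-2/3}$. Below that level, sunk effort accumulates fast enough to serve as a bond, and a hurdle exploits this.

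## 5 Non-Reputable GP

Following Axelson et al. (2009), Rezaei requires that a GP without a reputation be paid nothing unless the fund returns more than its committed capital. His Appendix B also considers requiring monotone pay off the equilibrium path.

Contract (1), flat carries and hurdle contracts all vanish for $X\le0$. They also make both parties' claims nondecreasing in $X$ everywhere. Since my bounds apply to all contracts, the next statement follows at once.

**Proposition 5 (Restricted contracts).** *Propositions 2–4 remain true if the LP may use only whole-portfolio contracts that pay nothing for $X\le0$ and for which $s(X)$ and $X-s(X)$ are nondecreasing.*

## 6 Conclusion

When effort is chosen in advance, pooling keeps the LP's loss bounded in a fund of any size. This does not extend to a GP who learns from her own searches. For a fixed distribution of the hit rate, the LP's limiting profit per project is $V(F)$, at most $1+\pi^2/6$ times what a flat carry gives him. In the Beta family, his loss grows as a power of $n$ even when correlation is as small as $n^{-\gamma}$ with $\gamma$ just below one.

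These results concern large funds with a common hit rate and pay based on final returns. I have not treated hit rates that differ across projects, or an LP who can verify findings while the search is under way.

## 7 Appendix: Proofs

### 7.1 Preliminaries

Let $N$ be the number of searches and $K$ the number of good projects found. Each decision to search precedes its result, and bad projects lose money on average. Hence
$$E[K\mid\Lambda]=\Lambda E[N\mid\Lambda],\qquad E[X\mid\Lambda]\le gE[K\mid\Lambda]. \tag{2}$$

Let $S_B$ be the net return from investing in the bad projects of a set $B$ of slots. By Assumption 1, $r=pe^{\nu g}+(1-p)e^{-\nu I}<1$ for some $\nu>0$, and $Ee^{\nu S_B}\le r^{|B|}$. So there is a constant $C$ with
$$ES_B^+\le Cr^{|B|}\le C,\qquad P(S_B>-g)\le Cr^{|B|}. \tag{3}$$
In particular, if $s(X)$ has slope in $[0,1]$, a GP who holds $K$ good projects can expect pay of at most $s(gK)+C$.

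To *thin* a strategy at rate $\theta$ is to carry out each requested search only with probability $\theta$, record a failure otherwise, and proceed as the strategy prescribes for the recorded results. This is feasible because recorded successes are real and bad projects are always available. Given $\Lambda$, the thinned strategy produces the distribution of returns that the original produces at hit rate $\theta\Lambda$. Its expected search cost is $\theta$ times the original's cost at that hit rate.

### 7.2 Proof of Proposition 1

Pay nothing if any slot returns $0$. Otherwise pay $s_k=z+kc/\lambda$, where $k$ slots return $R$. This is feasible because $c/\lambda<g$ and $z\le pg/(1-p)<I$.

Since $ps_{k+1}\le s_k$, investing in exactly the good projects is optimal. In either case of the proposition, each search raises expected pay by exactly $c$. The GP is thus willing to search every slot, and her rent is $z$. ∎

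### 7.3 Proof of Proposition 2

**Upper bound.** Take any sequence of contracts with optimal strategies $\sigma_n$. Let $w(a)$, $Q(a)$ and $u(a)$ be the expected pay, number of good projects and GP utility given $\Lambda=a$, each divided by $n$. By (2), $Q(a)\le a$, and $u(a)\le w(a)-cQ(a)/q$ whenever $q\ge a$ and $q>0$.

*Step 1: learning is cheap.* Let $J$ be an interval of positive probability whose boundary relative to $[0,1]$ has probability zero. Let $\sigma_n'$ be other strategies, with normalized utilities $u'$.

The GP can first search $\lceil\sqrt n\rceil$ slots. She can then play $\sigma'_n$ if the success frequency lies in $J$ and $\sigma_n$ otherwise, reusing known results when they are requested. With probability tending to one, the frequency lies in $J$ exactly when $\Lambda$ does. Payoffs per project are bounded, so optimality of $\sigma_n$ gives
$$E[u(\Lambda)\mid\Lambda\in J]\ge E[u'(\Lambda)\mid\Lambda\in J]-o(1). \tag{4}$$

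*Step 2: imitation.* For each $q>0$ there is a strategy with
$$u'(a')\ge w(a)-cQ(a)/q\qquad\text{for all }a\le q\le a'. \tag{5}$$
To see this, let $W(A,G)$ be the optimal continuation value when the hit rate is known to be $q$, the set $A$ has been searched, and $G\subseteq A$ is good. By backward induction, $W$ is nondecreasing in $G$.

Use a policy that attains $W$ in every state. At a higher hit rate, each search shifts probability toward the state with higher $W$. A second backward induction shows that the policy still earns at least $W$. Finally, thinning $\sigma_n$ at rate $a/q$ shows that $W(\emptyset,\emptyset)/n\ge w(a)-cQ(a)/q$. This proves (5).

*Step 3: finitely many types.* Fix an integer $k\ge1$ and $\eta>0$. Choose $0=q_0<q_1<\dots$, ending at $1$, with gaps at most $\eta$ and no interior point an atom of $F$. Cell $i$ is $[q_{i-1},q_i)$, with the last cell closed. Ignore cells of probability zero.

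Pass to a subsequence along which profit per project tends to its limit superior and the averages of $w$ and $Q$ over each cell converge, to $w_i$ and $Q_i$. The LP's limiting profit in cell $i$ is at most $r_i=gQ_i-w_i$. Apply (4), first to doing nothing and then to (5) with $q=q_{i-1}$. This gives
$$w_i-\frac{cQ_i}{q_i}\ge0,\qquad w_i-\frac{cQ_i}{q_i}\ge w_j-\frac{cQ_j}{q_{i-1}}\ge w_j-\frac{cQ_j}{q_i}-\frac{c\eta}{q_i}\quad(j<i),$$
where the last step uses $Q_j\le q_{i-1}$.

Cells with $q_i\le c/g$ therefore have $r_i\le0$. Call the others active, and set $r_0=Q_0=0$. For active $i$ and $0\le j<i$,
$$r_i\le r_j+(g-c/q_i)(Q_i-Q_j)+g\eta. \tag{6}$$

*Step 4: summation.* Put $j_0=0$. Let $j_{h}$ be the first active cell, if there is one, whose $Q$ is at least $Q_{j_{h-1}}+1/k$. These indices increase, and there are at most $k$ after $j_0$.

If $i$ is active and $j_h$ is the last index not exceeding $i$, then $Q_i<Q_{j_h}+1/k$. Apply (6) along $j_0,\dots,j_h,i$ and average over $i$. The limiting profit is at most
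$$\sum_{h\ge1}(Q_{j_h}-Q_{j_{h-1}})\Big(g-\frac c{q_{j_h}}\Big)P(\Lambda\ge q_{j_h}-\eta)+\frac gk+(k+1)g\eta .$$

The function $g-c/q$ vanishes at $c/g$ and has slope at most $g^2/c$ beyond it. Hence, for $q>c/g$ and $y\le q$,
$$(g-c/q)P(\Lambda\ge q-\eta)\le\varphi\big((y-\eta)^+\big)+g^2\eta/c.$$
Integrate this over $y\in(Q_{j_{h-1}},Q_{j_h}]$ with $q=q_{j_h}$, which is allowed because $Q_{j_h}\le q_{j_h}$. The sum over $h$ is then at most $V(F)+g\eta+g^2\eta/c$. Letting $\eta\to0$ and then $k\to\infty$ gives $\limsup\Pi_n/n\le V(F)$.

**Construction.** The following lemma will also be used for flat carries.

**Lemma 1.** *Let $T$ be concave on $[0,1]$, with $T(0)=0$ and slope in $[0,g]$. Let $y(\cdot)$ be right-continuous and zero on $[0,c/g)$. Suppose that, for $a>0$, $y(a)$ maximizes $T(y)-cy/a$ over $[0,a]$. Put $\bar s(X)=nT(X^+/(ng))$. Then for $\varepsilon\in(0,1)$, the contract $s=\bar s+\varepsilon(X^+-\bar s)$ earns at least $(1-\varepsilon)\bar V-o(1)$ per project, where $\bar V=E[gy(\Lambda)-T(y(\Lambda))]$.*

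*Proof.* Let $\bar u(a)$ be the maximum in the statement, with $\bar u(0)=0$. By (2), (3) and Jensen's inequality, no strategy gives the GP more than $nE\bar u(\Lambda)+C$ under $\bar s$.

Consider the following strategy. Search $\lceil\sqrt n\rceil$ slots, and let $\hat a$ be the success frequency plus $n^{-1/8}$, capped at $1$. Continue until at least $ny(\hat a)$ good projects are found or the slots run out. Invest only in the good projects.

Given $\Lambda=a$, we have $\hat a\to a$ in probability and $P(\hat a\ge a)\to1$. So $y(\hat a)\to y(a)\le a$ in probability. By the law of large numbers, $K/n\to y(a)$ and $N/n\to y(a)/a$, the latter read as $0$ at $a=0$. This strategy therefore has utility $nE\bar u(\Lambda)+o(n)$ under $\bar s$, and it has $E[X^+-\bar s]=n\bar V+o(n)$.

Utility under $s$ equals utility under $\bar s$ plus $\varepsilon E[X^+-\bar s]$. An optimal strategy under $s$ must thus have $E[X^+-\bar s]\ge n\bar V-o(n)$. The LP earns $(1-\varepsilon)E[X^+-\bar s]-EX^-$. Since $X^-\le I|B|$, where $B$ is the set of bad investments, it remains to bound $|B|$ independently of $n$.

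If $p=0$, dropping $B$ hurts neither party, so we may take $B=\emptyset$. Let $p>0$. If the GP invests in at least one good project, adding $B$ changes her expected pay by at most $ES_B^+-\varepsilon gP(S_B\le-g)$. By (3), this is negative for large $|B|$. If she invests in no good project, she gets at most $ES_B^+$. For large $|B|$ this is less than $p\varepsilon g$, which she can secure from the bad project of slot 1 alone. ∎

Apply the lemma with $T(y)=\int_0^yc/\hat q$, taking $y(a)$ to be the length of the interval $\{x:\hat q(x)\le a\}$. This function is right-continuous, and $y(a)\le a$ because $\hat q(x)\ge x$. It is a maximizer because $c/\hat q(x)\ge c/a$ exactly on that interval. By Fubini's theorem,
$$\bar V=\int_0^1\psi(\hat q(x))\,dx=V(F).$$

**Strict loss.** Suppose $\Lambda>c/g$ almost surely. We have
$$\lambda g-c=\int_0^1E\big[(g-c/\Lambda)\mathbf 1\{\Lambda\ge y\}\big]\,dy,$$
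and the integrand is at least $\psi(\hat q(y))$. For $y\le c/g$, equality forces $\Lambda=\hat q(y)$ almost surely. This is impossible when $\rho>0$. ∎

### 7.4 Proof of Proposition 3

**Value of a flat carry.** Lemma 1, with $T(y)=cy/q$ and $y(a)=a\mathbf 1\{a\ge q\}$, gives $\liminf\Pi_n^{\rm flat}/n\ge D$.

Conversely, take rates $\beta_n\to\beta$ along a subsequence. Profit per project is at most $(1-\beta_n)gEQ(\Lambda)$. For $a\le q$, we also have
$$u(a)\le(\beta_ng-c/q)Q(a)+C/n.$$
If $\beta g<c$, take $q=1$. Then $Eu(\Lambda)\ge0$ forces $EQ(\Lambda)\to0$.

Otherwise put $\bar q=c/(\beta g)\in[c/g,1]$. For each $q\in(0,\bar q)$ that is not an atom, compare with doing nothing in (4) on $J=[0,q)$. This gives $E[Q(\Lambda)\mathbf 1\{\Lambda<q\}]\to0$. Letting $q\uparrow\bar q$ bounds the limiting profit by $(g-c/\bar q)E[\Lambda\mathbf 1\{\Lambda\ge\bar q\}]\le D$.

**Reduction to a sum.** For $c/g<q_1<\dots<q_l\le1$ and $q_0=0$, let
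$$V'=\sum_{j=1}^l(q_j-q_{j-1})\psi(q_j).$$
Then $V'\le V$, because $\varphi(y)\ge\psi(q_j)$ for $y\le q_j$.

Moreover, $V$ is the supremum of these sums. Take the $q_j$ to be the distinct values above $c/g$ among $\hat q(1/k),\dots,\hat q(k/k)$. Then $\psi(q_j)$ is nonincreasing in $j$, and $\hat q(i/k)\ge i/k$. Therefore $V'\ge\frac1k\sum_i\varphi(i/k)\ge V-g/k$.

Set $\zeta_j=c/(gq_j)$ for $1\le j\le l$, with $\zeta_0=1$ and $\zeta_{l+1}=0$. For $1\le j\le l+1$, put
$$d_j=\zeta_{j-1}-\zeta_j,\qquad A_j=\frac{d_j}{\zeta_{j-1}},\qquad B_j=\frac{d_j}{1-\zeta_j}.$$
Define $h_0=0$ and, for $1\le j\le l$,
$$h_j=\frac1{gq_j}\sum_{i\le j}(q_i-q_{i-1})\Big(g-\frac c{q_i}\Big)=1-\zeta_j(1+A_2+\dots+A_j).$$
Then $h_1=1-\zeta_1$, and $h_j-h_{j-1}=d_j(A_2+\dots+A_j)\ge0$ for $j\ge2$.

The sum $V'$ is the expectation of $gq_jh_j$, where $j$ is the largest index with $q_j\le\Lambda$. Replace $q_j$ by $\Lambda$, and use $g(1-\zeta_j)E[\Lambda\mathbf 1\{\Lambda\ge q_j\}]\le D$. This gives
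$$V'\le g\sum_{j=1}^l(h_j-h_{j-1})E[\Lambda\mathbf 1\{\Lambda\ge q_j\}]\le D\Big(1+\sum_{2\le i\le j\le l}A_iB_j\Big). \tag{7}$$

**The constant.** It suffices to show that $\Sigma=\sum_{1\le i\le j\le l+1}A_iB_j$ is at most $\pi^2/6$ for every partition $(\zeta_j)$ of $[0,1]$.

I first show that refining the partition cannot decrease $\Sigma$. Split an interval $[x_0,x_2]$, with coefficients $A,B$, at a point $x_1$. Let the upper piece have coefficients $A',B'$ and the lower piece $A'',B''$. Then
$$1-A=(1-A')(1-A''),\qquad 1-B=(1-B')(1-B'').$$
Let $\bar A$ be the sum of the $A_i$ over intervals above $x_2$, and $\bar B$ the sum of the $B_j$ over intervals below $x_0$. The change in $\Sigma$ is
$$\bar AB'B''+\bar BA'A''+A'B'+A'B''+A''B''-AB.$$
Expanding $AB=\big(A'+A''(1-A')\big)\big(B''+B'(1-B'')\big)$ turns this into
$$(\bar A+A')B'B''+(\bar B+B'')A'A''-\frac{(x_2-x_1)(x_1-x_0)}{x_2(1-x_0)}.$$
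Every coefficient is at least the length of its interval, so $\bar A+A'\ge1-x_1$ and $\bar B+B''\ge x_1$. The change is therefore at least
$$(x_2-x_1)(x_1-x_0)\Big[\frac1{1-x_0}+\frac1{x_2}-\frac1{x_2(1-x_0)}\Big]\ge0.$$

We may thus assume that the mesh $\delta$ is arbitrarily small. Since $\zeta_{i-1}+1-\zeta_i\ge1$, the diagonal terms satisfy
$$\sum_iA_iB_i\le\sum_id_i(A_i+B_i)\le2\int_0^1\min\{1,\delta/x\}\,dx\to0.$$
For $i<j$, the term $A_iB_j$ is at most the integral of $1/(x(1-y))$ over $x$ in interval $i$ and $y$ in interval $j$. These terms sum to at most
$$\iint_{0<y<x<1}\frac{dx\,dy}{x(1-y)}=\int_0^1\frac{-\ln(1-x)}{x}\,dx=\frac{\pi^2}6. \tag{8}$$

**Sharpness.** Let $c=g/m$ and $q_j=1/(m-j)$ for $1\le j\le m-1$. Give $q_j$ probability $\kappa(m-j)/(j(j+1))$ for $j\le m-2$. Give $q_{m-1}=1$ probability $\kappa/(m-1)$, where $\kappa$ is the normalizing constant. Assumption 2 holds because $q_1>c/g$.

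Here $E[\Lambda\mathbf 1\{\Lambda\ge q_j\}]=\kappa/j$ and $\zeta_j=1-j/m$. Hence $D=g\kappa/m$, and both inequalities in (7) are equalities. The terms with $i<j$ in (7) form the integral of a step function, which converges pointwise to the integrand in (8) as $m\to\infty$. Fatou's lemma gives $\liminf V/D\ge1+\pi^2/6$. ∎

### 7.5 Proof of Proposition 4

Let $\ell^*$ be the claimed asymptotic expression. Put $\varsigma^2=\lambda(1-\lambda)$ and $L=\max\{\gamma/2,\,2\gamma-1\}\ln n$. In cases (a) and (b) respectively,
$$\ell^*\sim\frac{cn\varsigma}{\lambda}\sqrt{\frac{2L}M},\qquad \ell^*\sim\frac c2\Big(\frac{n\varsigma}{\lambda M}\Big)^2L .$$
In both cases $ne^{-L}=o(\ell^*)$ and $\ell^*=ne^{-L+o(L)}$. Throughout, I fix a small $\varepsilon>0$, then a sufficiently small $\eta>0$, and then let $n\to\infty$.

We may take the GP's strategy to be pure. List the results $\xi_1,\dots,\xi_n\in\{0,1\}$ in the order of her searches, followed by those of the unsearched slots in index order. They are independent given $\Lambda$. Write
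$$K_t=\sum_{i\le t}\xi_i,\qquad\omega_t=\frac1{M+t},\qquad v_t=\sum_{i\le t}\omega_i^2\le\min\Big\{\frac t{M^2},\frac1M\Big\}.$$
The posterior mean $\lambda_t=(\lambda M+K_t)\omega_t$ is a martingale with increments $\omega_t(\xi_t-\lambda_{t-1})$. By the maximal Azuma–Hoeffding inequality,
$$P\big(\sup_t|\lambda_t-\lambda|>\eta\big)\le2e^{-\eta^2M/2}. \tag{9}$$
The same bound holds for $P(|\Lambda-\lambda|>\eta)$, because $\lambda_t\to\Lambda$ along an infinite sequence of trials.

**Lower bound.** Let $U_t\ge0$ be the GP's continuation value after $t\le N$ searches, so that $U_0$ is her rent. Put $\kappa=(\lambda g-c)/2$. By (2) and (9), uniformly over contracts,
$$\text{loss}\ge U_0+E[(g\Lambda-c)(n-N)]\ge U_0+\kappa E[n-N]-o(1). \tag{10}$$

Consider a contract with loss at most $\ell^*$, since otherwise there is nothing to prove. Let $Z_t=E[n-N\mid\xi_1,\dots,\xi_t]$, so that $Z_0=O(\ell^*)$. Let $\tau$ be the first $t$ with $Z_t\ge\eta n$ or $|\lambda_t-\lambda|>\eta$.

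Take $m=\lceil ML^{1/4}\rceil$ in case (a), so that $v_m\sim1/M$ and $m=o(\ell^*)$. Take $m=\lceil\ell^*/c\rceil$ in case (b), so that $m=o(M)$ and $v_m\sim m/M^2$. In both cases $m=o(n)$, $m=O(\ell^*)$, and
$$\frac{cn\varsigma}\lambda\sqrt{2Lv_m}-cm\sim\ell^*. \tag{11}$$
Doob's inequality and (9) give
$$P(\tau<m)\le e^{-L+o(L)}. \tag{12}$$

*Step 1: the value of good news.* Fix $t\le m$ and a history of $t-1$ results on which $\tau\ge t$. The GP makes search $t$, since otherwise $Z_{t-1}\ge n-m$. Let $U^+$ and $U^-$ be her continuation values after success and failure. Both histories have positive probability, so her strategy is optimal after each.

Her posterior before the search is $\mathrm{Beta}(\alpha,\alpha')$, with $\alpha=\lambda_{t-1}(M+t-1)$. After a success it is $\mathrm{Beta}(\alpha+1,\alpha')$. Let her then draw an independent $\Theta\sim\mathrm{Beta}(\alpha,1)$. By a classical identity, $\Theta\Lambda\sim\mathrm{Beta}(\alpha,\alpha'+1)$, which is the posterior after a failure. Indeed, in rising factorials,
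$$E(\Theta\Lambda)^k=\frac{\alpha}{\alpha+k}\cdot\frac{(\alpha+1)_k}{(\alpha+\alpha'+1)_k}=\frac{(\alpha)_k}{(\alpha+\alpha'+1)_k}.$$

So after a success she can play the continuation prescribed for a failure, thinned at rate $\Theta$, and obtain the same expected pay as after a failure. If $N'$ is the number of searches this continuation requests, then
$$U^+-U^-\ge cE[(1-\Theta)N'].$$
We have $E(1-\Theta)=1/(\alpha+1)$ and $E(1-\Theta)^2\le2/(\alpha+1)^2$. The variable $n-t-N'$ lies in $[0,n]$ and has mean at most $Z_{t-1}/(1-\lambda_{t-1})$. The Cauchy–Schwarz inequality now yields
$$U^+-U^-\ge\frac c{\alpha+1}\Big(n-t-\sqrt{\frac{2nZ_{t-1}}{1-\lambda_{t-1}}}\Big)\ge(1-\varepsilon)\frac{cn}\lambda\,\omega_t. \tag{13}$$

*Step 2: a run of bad news.* Put $\mu=(1-\varepsilon)\varsigma\sqrt{2L/v_m}$. Then $\mu\omega_1=O\big(\sqrt{L/\min\{m,M\}}\big)\to0$. Define a measure $\tilde P$ by lowering the conditional success probability at each step $t\le m\wedge\tau$ from $\lambda_{t-1}$ to $\lambda_{t-1}-\mu\omega_t$.

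Under $\tilde P$, the corresponding increment of $\ln(d\tilde P/dP)$ has conditional mean at most $(1+\varepsilon)\mu^2\omega_t^2/(2\varsigma^2)$, by Taylor expansion. Its conditional variance is $O(\mu^2\omega_t^2)$. The means sum to at most $(1-\varepsilon)(1-\varepsilon^2)L$, and the variances sum to $O(L)$.

By Chebyshev's inequality, $\ln(d\tilde P/dP)\le(1-\varepsilon)L$ with $\tilde P$-probability tending to one. With (12), this gives
$$\tilde P(\tau<m)\le e^{(1-\varepsilon)L}P(\tau<m)+o(1)\to0.$$

*Step 3: the rent.* For $t\le m\wedge\tau$, we have $U_{t-1}=-c+\lambda_{t-1}U^++(1-\lambda_{t-1})U^-$. Under $\tilde P$, the conditional mean of $U_t-U_{t-1}$ is therefore $c-\mu\omega_t(U^+-U^-)$. Summing and using (13),
$$0\le\tilde EU_{m\wedge\tau}\le U_0+cm-(1-\varepsilon)\frac{cn}\lambda\,\mu v_m\,\tilde P(\tau\ge m).$$
By (10) and (11), the loss is at least $(1-O(\varepsilon)-o(1))\ell^*$.

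**Construction.** Put $\bar\varsigma^2=(1+\varepsilon)\varsigma^2$, and let $\mu$ now be any positive sequence with $\mu=o(M)$. A Taylor expansion of the Bernoulli moment generating function shows that
$$\exp\big(\mu(\lambda-\lambda_t)-\mu^2\bar\varsigma^2v_t/2\big),$$
stopped when $|\lambda_t-\lambda|>\eta$, is a supermartingale for large $n$. By Ville's inequality and (9), the event
$$\mathcal E=\Big\{\lambda-\lambda_t<\frac L\mu+\frac{\mu\bar\varsigma^2v_t}2\ \text{ for all }t\le n\Big\}$$
fails with probability $O(e^{-L})$.

Offer $s=\beta(X-H)^+$, and write $b=\beta g$ and $\bar U=n(b\lambda-c)-\beta H$. After $t$ searches, stopping is worth at most $(bK_t-\beta H)^++C$. Searching all remaining slots and investing only in good projects is worth at least
$$Y_t=bK_t-\beta H+(n-t)(b\lambda_t-c)=\bar U+ct-b(n+M)(\lambda-\lambda_t).$$

*Case (a).* Take $\mu=\sqrt{2LM}/\bar\varsigma$. On $\mathcal E$ we have $\lambda-\lambda_t<d$ for all $t$, where $d=\bar\varsigma\sqrt{2L/M}$. Set $H=0$ and $b=c/(\lambda-(1+\varepsilon)d)$, which is below $g$ for large $n$. Then $\bar U\sim(1+\varepsilon)^{3/2}\ell^*$.

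On $\mathcal E$, $b\lambda_t-c>b\varepsilon d$. So the GP stops only when $n-t\le C/(b\varepsilon d)=o(\ell^*)$.

*Case (b).* Take $b=(1+\varepsilon)c/\lambda<g$ and
$$\mu=\frac{2cM^2}{b(n+M)\bar\varsigma^2},\qquad\bar U=\frac{b(n+M)L}\mu+C\sim(1+\varepsilon)^3\ell^* .$$
This choice of $\bar U$ corresponds to $\beta H=\varepsilon cn-\bar U>0$. On $\mathcal E$, the bound $v_t\le t/M^2$ gives $Y_t>C$.

Both $L/\mu$ and $\mu/M$ tend to zero. The bound $v_t\le1/M$ then gives $\lambda_t\ge\lambda-o(1)$ on $\mathcal E$, so $b\lambda_t-c\ge\varepsilon c/2$. Hence the GP stops only when $n-t\le2C/(\varepsilon c)$.

*Investment and profit.* In both cases, on $\mathcal E$ we have $n-N=o(\ell^*)$ and $K_N\ge\lambda n-o(n)$. The margin $x=gK_N-H$ thus satisfies $\beta x\ge cn-o(n)$.

A portfolio containing a nonempty set $B$ of bad projects pays at most $\beta x+\beta E\max\{S_B,-x\}$ in expectation. The second term is negative. For $|B|$ above a fixed constant, this follows from (3). For smaller $B$ and large $n$, the term equals $\beta ES_B<0$. So on $\mathcal E$ the GP invests in exactly her good projects.

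On $\mathcal E$ the LP therefore receives $(g-b)K_n+\beta H-o(\ell^*)$. Elsewhere he receives at least $-nI$. His expected profit is at least
$$(g-b)\lambda n+\beta H-o(\ell^*)-O(ne^{-L})=n(\lambda g-c)-\bar U-o(\ell^*).$$
Letting $\varepsilon$ tend to zero slowly with $n$ proves both formulas and their attainment.

**Loss of a flat carry.** Suppose that flat carries had loss $o(n\sqrt\rho)$ along a subsequence. By (10), $U_0$ and $E[n-N]$ would both be $o(n\sqrt\rho)$.

Put $\delta=b\lambda-c$. Searching every slot shows that $U_0\ge n\delta$. Also,
$$0\le U_0\le E[(b\Lambda-c)N]+C\le n\delta+cE[n-N]+C.$$
Thus $|\delta|=o(\sqrt\rho)$, and in particular $b\to c/\lambda$.

The GP can search $h=\lfloor n/2\rfloor$ slots and then finish exactly when $b\lambda_h\ge c$. Therefore
$$U_0\ge(n-h)\,b\,E(\lambda_h-\lambda)^+-n|\delta|.$$
The variable $(\Lambda-\lambda)/\sqrt\rho$ has a nondegenerate normal limit, and $E|\Lambda-\lambda_h|=O(n^{-1/2})=o(\sqrt\rho)$. So the right side is at least a positive constant times $n\sqrt\rho$, a contradiction. ∎
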